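# Multiple Wasserstein Gradient Flow with Particle-Wise Weights: Convergence and a Sharp Log-Sobolev Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Wasserstein Gradient Descent (MWGraD) samples from several targets by combining Wasserstein gradients with one weight vector, shared by all particles. We ask what happens when each particle chooses its own weights. For Kullback–Leibler objectives, the result is a degenerate parabolic equation. Without any convexity assumption, we prove that this equation is well posed, decreases every $f$-divergence to every target, and converges in total variation. Its equilibria include all monotone homogeneous means of the targets, whereas MWGraD stops only at geometric means.

Our main result is a dichotomy for the speed of convergence. The likelihood ratios of the targets define a cost on paths. If line segments minimize this cost, then $\lambda$-strongly log-concave targets satisfy a particle-wise log-Sobolev inequality with the sharp Bakry–Émery constant. The flow then converges at rate $e^{-\lambda t}$, for any dimension and number of targets. Otherwise, multiplying the targets by a common log-concave factor of curvature $\Lambda$ can stall the flow for a time exponential in $\Lambda$. We also classify the analytic targets in general position that fall in the first case.

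## 1 Introduction

In multi-target sampling, we are given densities $\pi_1,\dots,\pi_K$ on $\mathbb R^d$ and look for one distribution $q$ that is close to all of them. This is the basic instance of Multi-Objective Distributional Optimization (MODO), with objectives $F_k(q)=KL(q\|\pi_k)$. Since the objectives conflict, an algorithm must decide how to weigh them.

The work closest to ours is MWGraD (Nguyen et al., 2025). It moves the particles against a convex combination of the fields $\nabla\delta F_k(q)=\nabla\log(q/\pi_k)$. The weights range over the probability simplex $\mathcal W$ and solve

$$\min_{w\in\mathcal W}\int\Big|\sum_k w_k\nabla\log\frac{q}{\pi_k}\Big|^2q\,dx.\tag{1}$$

All particles therefore accept the same trade-off. In the synthetic experiment of that paper, they gather where the targets overlap. The baseline MOO-SVGD (Liu et al., 2021), which solves a separate min-norm problem for each particle, scatters them over the modes.

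This contrast raises a question: *what does sharing the weights accomplish?* To isolate its effect, we make a single change to MWGraD and move the minimum in (1) inside the integral:

$$\mathcal I(q)=\int\min_{w\in\mathcal W}\Big|\sum_k w_k\nabla\log\frac{q}{\pi_k}\Big|^2q\,dx.\tag{2}$$

We call the resulting continuous-time dynamics the *particle-wise flow*.

The answer has two parts. First, sharing determines which compromises are possible. Particle-wise weights replace the geometric means by an infinite-dimensional set of equilibria (Theorem 1). The flow converges to one of them without ever increasing any $f$-divergence to any target (Theorem 2).

Second, sharing is what makes strong log-concavity sufficient for fast convergence. Without it, the Bakry–Émery rate holds uniformly if and only if line segments are geodesics for a cost built from the targets (Theorems 3 and 4). This is the condition in Hilbert's fourth problem. Theorem 5 makes it explicit for targets in general position.

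## 2 Related Works

**Multi-Objective Distributional Optimization.** MT-SGD (Phan et al., 2022) and MWGraD extend the multiple gradient descent algorithm (Désidéri, 2012) to distributions, using shared weights. Nguyen et al. (2026) study the MWGraD flow and an accelerated version for geodesically convex objectives, and leave well-posedness outside the Gaussian family open. Nguyen (2026) identifies the Pareto set for KL objectives and proves discrete-time rates for proximal schemes. These guarantees all concern shared weights. MOO-SVGD has individual weights, but computes them from the potentials alone and adds repulsion afterwards. It motivates our question, but it is a different dynamics.

**Means of Densities.** Minimizing a weighted sum of divergences produces a mean that depends on the divergence (Amari, 2007; Koliander et al., 2022). Here a single flow has all monotone homogeneous means among its equilibria.

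**Degenerate Diffusions and Functional Inequalities.** Equations whose flux vanishes on a convex set of gradients occur in congested transport (Brasco et al., 2010). Ferreira Pinto (2024) uses a one-dimensional equation of this type to prove a directed Poincaré inequality on the cube, which bounds the distance to monotone functions. Our constraint set changes shape from point to point and may have empty interior.

We build on the transport proofs of the log-Sobolev inequality (Otto and Villani, 2000; Cordero-Erausquin, 2002). Cordero-Erausquin et al. (2004) extended them to convex translation-invariant costs. Ohta (2009) treats Finsler costs under Finsler curvature bounds, whereas our convexity assumption is Euclidean. The new step is that a degenerate, position-dependent cost with straight geodesics still satisfies the Euclidean entropy inequality. This rests on a nonsmooth form of the symmetry condition of Hamel (1903); see Papadopoulos (2013) for background. We borrow the regularization of a degenerate cost by strictly convex ones from Caffarelli et al. (2002).

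## 3 Preliminaries

### 3.1 Basic Concepts of Multi-Target Sampling

Let $\mathcal P$ be the set of probability densities on $\mathbb R^d$. The targets are $\pi_k=e^{-g_k}\in\mathcal P$, with $g_k$ smooth. We write

$$s_k=\nabla\log\pi_k,\qquad C(x)=\operatorname{conv}\{s_1(x),\dots,s_K(x)\},\qquad \mu=\frac1K\sum_k\pi_k.$$

For convex $f$ on $(0,\infty)$ with $f(1)=0$, the $f$-divergence is $D_f(q\|\pi)=\int f(q/\pi)\pi$, where $f(0)=f(0+)$.

The value (1) vanishes exactly at the geometric means $\pi_w\propto\prod_k\pi_k^{w_k}$. If $\nabla^2g_k\succeq\lambda I$ for all $k$, with $\lambda>0$, applying the inequality of Bakry and Émery (1985) to each $\pi_w$ gives

$$\min_{w\in\mathcal W}KL(q\|\pi_w)\le\frac1{2\lambda}\min_{w\in\mathcal W}\int\Big|\nabla\log\frac q{\pi_w}\Big|^2q\,dx.\tag{3}$$

The left side is the merit function of the MODO problem (Nguyen, 2026), and the minimum on the right is (1).

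### 3.2 Basic Concepts of Path Costs

Let $\sigma(x,z)=\max_k\langle s_k(x),z\rangle$ be the support function of $C(x)$. The cost of a piecewise $C^1$ path $\gamma$ from $x$ to $y$ is

$$L(\gamma)=\int_0^1\sigma(\gamma(t),\dot\gamma(t))\,dt.$$

Bounding the maximum below by each of its terms gives

$$L(\gamma)\ge\omega(x,y):=\max_k\log\frac{\pi_k(y)}{\pi_k(x)}.\tag{4}$$

We write $\ell(x,y)$ for the cost of the line segment from $x$ to $y$.

**Definition 1 (Straight targets).** The targets are *straight* if $\ell(x,y)\le L(\gamma)$ for all $x,y$ and every path $\gamma$ from $x$ to $y$.

Multiplying all targets by one positive function changes $L(\gamma)$ by a term that depends only on the endpoints. Straightness is therefore a property of the likelihood ratios $\pi_k/\pi_l$, up to constant factors.

## 4 Multiple Wasserstein Gradient Flow with Particle-Wise Weights

We first derive the flow and describe its equilibria. We then construct solutions and analyze their speed of convergence.

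### 4.1 Reformulation of the Min-Norm Oracle and Stationary Distributions

Let $\Pi$ denote Euclidean projection. The vector attaining the minimum in (2) is

$$v[q](x)=\nabla\log q(x)-\Pi_{C(x)}\nabla\log q(x).$$

Thus $\mathcal I(q)=\int|v[q]|^2q$, and we set $\mathcal I(q)=\infty$ unless $\sqrt q\in H^1_{\rm loc}$. The projection satisfies

$$\langle v[q](x),\nabla\log q(x)-s\rangle\ge|v[q](x)|^2\quad\text{for all }s\in C(x).\tag{5}$$

Moving each particle with velocity $-v[q_t]$ gives the particle-wise flow

$$\partial_tq=\operatorname{div}(q\,v[q])=\operatorname{div}\big(\nabla q-\Pi_{qC(x)}\nabla q\big).\tag{6}$$

For $K=1$, this is the Fokker–Planck equation.

**Definition 2 (Particle-wise stationary distributions).** Let $\mathcal S$ be the set of positive $p\in\mathcal P$ such that $\log p$ is locally Lipschitz and $\nabla\log p(x)\in C(x)$ almost everywhere. The associated merit function is

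$$\mathcal U(q)=\inf_{p\in\mathcal S}KL(q\|p).$$

A *mean* is a function $\Phi:(0,\infty)^K\to(0,\infty)$ that is nondecreasing in each argument and homogeneous of degree one. Examples are weighted geometric and arithmetic means, the maximum and the minimum.

**Theorem 1.** *For every mean $\Phi$, the density proportional to $\Phi(\pi_1,\dots,\pi_K)$ belongs to $\mathcal S$. Conversely, every $p\in\mathcal S$ equals a mean of the targets near any point where $s_1,\dots,s_K$ are affinely independent. If every $\log(\pi_k/\pi_l)$ is affine, then $p$ equals a mean of the targets on all of $\mathbb R^d$.*

The proof is in Appendix A. In particular, the mixture $\mu$, which keeps mass on the modes of every target, is an equilibrium.

### 4.2 Construction of the Flow

**Assumption 1 (Finite relative Fisher information).** For all $k,l$, we have $\int|s_k-s_l|^2\pi_k<\infty$.

This holds for finite Gaussian mixtures, including the synthetic targets of Nguyen et al. (2025).

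Let $V=\{\psi\in H^1_{\rm loc}:\psi,|\nabla\psi|\in L^2(\mu)\}$. We call $q_t=r_t\mu$ a *bounded solution* if the following holds on each finite time interval. The function $r$ is nonnegative and bounded, continuous in time with values in $L^2(\mu)$, and square integrable in time with values in $V$. Moreover, (6) holds weakly against every $\psi\in V$.

**Theorem 2.** *Let Assumption 1 hold. If $q_0\in\mathcal P$ and $q_0/\mu$ is bounded, then (6) has a unique bounded solution. The map $q_0\mapsto q_t$ is nonexpansive in $L^1$, so it has a unique continuous extension to $\mathcal P$. For every $q_0\in\mathcal P$:*

*(a) $D_f(q_t\|\pi_k)$ is nonincreasing in $t$, for every $f$ and $k$;*

*(b) $q_t$ converges in $L^1$ to some $q_\infty\in\mathcal S$.*

*Consequently, for any strictly convex $f_1,\dots,f_K$, every Pareto optimal density with finite objective values for $(D_{f_k}(\cdot\|\pi_k))_{k}$ belongs to $\mathcal S$.*

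The proof is in Appendix B. Although the flow is derived from KL objectives, it is also a descent method for Jensen–Shannon, Hellinger and total variation objectives. Section 5 shows that a method converging to geometric means cannot have this property in general.

### 4.3 Convergence Analysis

**Assumption 2 (Strong log-concavity).** There is $\lambda>0$ such that $\nabla^2g_k\succeq\lambda I$ for all $k$.

Passing to particle-wise weights decreases both sides of (3). The next two theorems determine when the inequality survives.

**Theorem 3.** *Let Assumption 2 hold, and suppose that the targets are straight. Then*

$$\mathcal U(q)\le\frac1{2\lambda}\mathcal I(q)\quad\text{for every }q\in\mathcal P.\tag{7}$$

*The constant is optimal for every $d$ and $K$. If Assumption 1 also holds, then*

$$\|q_t-q_\infty\|_1\le\sqrt{8\,\mathcal U(q_0)}\;e^{-\lambda t}.\tag{8}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that the targets are not straight. There are a smooth $G\ge0$ with $0\preceq\nabla^2G\preceq I$ and constants $\kappa,B>0$ with the following property. For $\Lambda\ge0$, replace the targets by $\pi_k^\Lambda\propto\pi_ke^{-\Lambda G}$, and define $\mu,\mathcal S,\mathcal I$ and the flow accordingly. Then some $q_0\in\mathcal P$ with $\mu/B\le q_0\le B\mu$ satisfies*

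$$\mathcal I(q_0)\le Be^{-\kappa\Lambda},\qquad \inf_{p\in\mathcal S}\|q_t-p\|_1\ge\kappa\quad\text{for all }0\le t\le\kappa e^{\kappa\Lambda}.$$

The proofs are in Appendices C and D.

The targets $\pi_k^\Lambda$ have the same likelihood ratios as the $\pi_k$, up to constants. They satisfy Assumption 2, and hence (3), with the same $\lambda$. Yet by Pinsker's inequality, their best constant in (7) is at least exponential in $\Lambda$. If the original Hessians are bounded, the stalling time is thus exponential in the condition number.

For given likelihood ratios, there are therefore only two possibilities. Either (7) holds for all $\lambda$-strongly log-concave targets with those ratios, or no finite constant works for all of them. The next theorem helps decide which case occurs.

**Theorem 5.** *The targets are straight in each of the following cases:*

*(i) all ratios $\pi_k/\pi_l$ are functions of one common linear form, as always happens when $d=1$;*

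*(ii) every $\log(\pi_k/\pi_l)$ is affine.*

*Conversely, suppose that the $g_k$ are real analytic and that the scores are affinely independent at some point. Then straightness implies (i) if $K=2$, and (ii) if $K\ge3$.*

The proof is in Appendix E. For example, three or more Gaussians whose scores are affinely independent somewhere are straight exactly when their covariances coincide.

**Remarks.** There are further straight families outside general position. Path costs add under products, so the family $\{\pi_k\pi'_j\}_{k,j}$ formed from two straight families is straight. Consider Bayesian logistic regression with prior $\mathcal N(0,I/\lambda)$ and $n$ observations. For each observation, its likelihood and the constant function form a pair of type (i). Hence (7) and (8) hold for the $2^n$ posteriors given the subsets of the data.

## 5 Results on Gaussian Targets

We illustrate the theory with three exact calculations.

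**Equal Covariances.** Let $\pi_k=\mathcal N(m_k,I/\lambda)$ and $q=\mathcal N(m,I/\lambda)$. Let $m^*$ be the projection of $m$ onto $\operatorname{conv}\{m_k\}$, and put $p^*=\mathcal N(m^*,I/\lambda)\in\mathcal S$. Then $v[q]=\lambda(m-m^*)$.

For any $p\in\mathcal S$, the function $u=\log(p/p^*)$ satisfies $\langle\nabla u,m-m^*\rangle\le0$. Hence $\int uq\le\int up^*\le0$, and so $KL(q\|p)\ge KL(q\|p^*)$. It follows that

$$\mathcal U(q)=\frac\lambda2|m-m^*|^2=\frac1{2\lambda}\mathcal I(q),$$

which proves the optimality claim in Theorem 3.

**Separated Modes.** Let $\pi_{1,2}=\mathcal N(\pm a,1)$ with $a\ge2$. The mixture $\mu$ is within total variation distance $1/2$ of both targets. Every geometric mean has the form $\mathcal N(m,1)$ and is at distance more than $0.68$ from one of them. Any method that takes $\mu$ to a geometric mean must therefore violate the conclusion of Theorem 2(a).

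**Unequal Covariances.** In the plane, let $\pi_1=\mathcal N(0,I)$, $\pi_2=\mathcal N(0,I/2)$ and $p=\mathcal N(0,2I/3)$. In polar coordinates $(R,\vartheta)$, set

$$q_t=p\,\Big(1+\tfrac14e^{-(t+1)/R^2}\cos\vartheta\Big).$$

With $y=(t+1)/R^2$, we have

$$\Big|\partial_R\log\frac{q_t}p\Big|\le\frac{2R}{3(t+1)}y^2e^{-y}\le\frac{8R}{3e^2}<\frac R2.$$

The radial part of $\nabla\log q_t$ therefore lies in $C(x)=[-2x,-x]$, and $v[q_t]$ is the angular part. Equation (6) becomes $\partial_tq=R^{-2}\partial_\vartheta^2q$, which $q_t$ satisfies. The function $q_t/\mu$ and its first derivatives are bounded, so this is the bounded solution. Laplace's method gives

$$\|q_t-p\|_1=\mathrm{const}\cdot\int_0^\infty e^{-3R^2/4-(t+1)/R^2}R\,dR=e^{-(\sqrt3+o(1))\sqrt t}.$$

Thus exponential convergence fails already for two centered isotropic Gaussians. The derivation of (8) from (7) uses only Assumption 1, so (7) fails for this pair with every finite constant.

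## 6 Conclusion

We have determined how the MWGraD flow for KL objectives changes when its weights are no longer shared. It gains monotonicity for all $f$-divergences and a much larger set of equilibria. It keeps a uniform exponential rate on strongly log-concave targets exactly when the targets are straight.

Our results concern continuous time and exact scores, and we have not analyzed finite-particle implementations. We also have not determined which individual non-straight families satisfy (7) with some finite constant.

## Appendix A. Proof of Theorem 1

Call a function $u$ on a convex set *admissible* if $u(y)-u(x)\le\ell(x,y)$ for all $x,y$ in that set. Admissible functions have a common Lipschitz constant on each bounded set. They are closed under adding constants, convex combinations, maxima, minima and finite pointwise limits.

The next lemma is the standard description of subsolutions of a convex Hamilton–Jacobi equation (see Fathi and Siconolfi, 2005).

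**Lemma 6.** *On an open convex set, $u$ is admissible if and only if it is locally Lipschitz and $\nabla u(x)\in C(x)$ almost everywhere. In that case, $u(y)-u(x)\le L(\gamma)$ for every path $\gamma$ from $x$ to $y$ in the set.*

*Proof.* If $u$ is admissible, then $\langle\nabla u(x),z\rangle\le\sigma(x,z)$ for all $z$ at each point of differentiability. Hence $\nabla u(x)\in C(x)$.

Conversely, fix $\gamma$. By Fubini's theorem, almost every small translate of $\gamma$ spends zero time in the exceptional null set. The chain rule gives the inequality for these translates, and continuity gives it for $\gamma$. ∎

*Proof of Theorem 1.* Write $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$. Since $\boldsymbol\pi(y)\le e^{\omega(x,y)}\boldsymbol\pi(x)$ coordinatewise, every mean satisfies

$$\log\Phi(\boldsymbol\pi(y))-\log\Phi(\boldsymbol\pi(x))\le\omega(x,y)\le\ell(x,y).$$

Also, $\Phi(\boldsymbol\pi)\le K\Phi(1,\dots,1)\mu$ is integrable. Lemma 6 gives the first claim.

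Suppose that the scores are affinely independent at $x_0$. Then $h=(\log(\pi_k/\pi_1))_{k\ge2}$ is a submersion at $x_0$. Complete it to a chart that maps a neighborhood $N$ of $x_0$ onto a ball. Any $x,y\in N$ are joined by the preimage $\gamma$ of a segment. Since $h\circ\gamma$ is affine in time, $L(\gamma)=\omega(x,y)$. If $h$ is affine, the same holds with $N=\mathbb R^d$ and ordinary segments.

In both cases, Lemma 6 shows that every $p\in\mathcal S$ satisfies $p(y)\le e^{\omega(x,y)}p(x)$ on $N$. Following McShane (1934), set

$$\Phi(a)=\inf_{x\in N}\;p(x)\max_k\frac{a_k}{\pi_k(x)}.$$

This function is nondecreasing and homogeneous, and $\Phi(\boldsymbol\pi)=p$ on $N$. It is positive because $\Phi(a)\ge p(x)\min_k a_k/\pi_k(x)$ for any $x\in N$. ∎

## Appendix B. Proof of Theorem 2

Put $C_0(x)=C(x)-\nabla\log\mu(x)$ and $M(x)=\operatorname{diam}C(x)$. Since $\nabla\log\mu(x)\in C(x)$, the set $C_0(x)$ contains $0$ and its elements have norm at most $M(x)$. For each $k$ we have $M\le2\max_l|s_k-s_l|$, so Assumption 1 gives $M\in L^2(\mu)$.

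For $a\ge0$, define $A(a,\xi)=\xi-\Pi_{aC_0(x)}\xi$, suppressing $x$. If $q=r\mu$, the flux in (6) is $\mu A(r,\nabla r)$. The map $A(a,\cdot)$ is monotone and $1$-Lipschitz. Since $0\in C_0$,

$$|A(a,\xi)|\le|\xi|\le|A(a,\xi)|+aM,\qquad\langle A(a,\xi),\xi\rangle\ge|A(a,\xi)|^2\ge\tfrac12|\xi|^2-a^2M^2.\tag{9}$$

We also have

$$|A(a,\xi)-A(a',\xi)|\le M|a-a'|.\tag{10}$$

This is immediate if $aa'=0$. Otherwise, write the two projections as $az$ and $a'z'$ with $z,z'\in C_0$. Adding their variational inequalities gives $\langle az-a'z',z-z'\rangle\le0$. Hence $|az-a'z'|^2\le(a-a')\langle az-a'z',z'\rangle$, which implies (10).

We use two standard facts about the triple $V\subset L^2(\mu)\subset V^*$ on an interval $[0,t_*]$. Let $\mathcal E$ be the space of $u\in L^2(0,t_*;V)$ with $\partial_tu\in L^2(0,t_*;V^*)$.

* **Monotone equations.** Let $\mathcal A(t):V\to V^*$ be measurable in $t$, continuous, monotone and of linear growth uniformly in $t$. Suppose that $\langle\mathcal A(t)u,u\rangle\ge c_1\|u\|_V^2-c_2(1+\|u\|_{L^2(\mu)}^2)$ with $c_1>0$. Then $\partial_tu+\mathcal A(t)u=0$ has a unique solution in $\mathcal E$ for each initial value in $L^2(\mu)$ (Lions, 1969, Chapter 2; Liu and Röckner, 2015, Theorem 4.2.4 with zero noise).
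* **Chain rule.** If $u\in\mathcal E$ and $\eta'$ is Lipschitz, then $\int\eta(u)\,d\mu$ is absolutely continuous in time, with derivative $\langle\partial_tu,\eta'(u)\rangle$. This follows by mollifying in time.

**Step 1: Comparison.** Fix $B>0$, let $\tau(a)=\min(a_+,B)$, and consider the truncated equation

$$\langle\partial_tr,\psi\rangle=-\int\langle A(\tau(r),\nabla r),\nabla\psi\rangle\,d\mu\quad\text{for all }\psi\in V.\tag{11}$$

Let $r,\tilde r\in\mathcal E$ be solutions and put $u=r-\tilde r$. Apply the chain rule with $\eta(0)=0$ and $\eta'(a)=\min(a_+/\delta,1)$. Monotonicity and (10) give

$$\int\eta(u_t)\,d\mu-\int\eta(u_0)\,d\mu\le\int_0^t\!\!\int_{\{0<u<\delta\}}M|\nabla u|\,d\mu\,dt'.$$

The right side tends to zero with $\delta$, by dominated convergence. Therefore

$$\int(r_t-\tilde r_t)_+\,d\mu\le\int(r_0-\tilde r_0)_+\,d\mu.\tag{12}$$

Constants solve (11), so constant upper and lower bounds on $r_0$ are preserved. Taking $\psi=1$ shows that mass is conserved.

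**Step 2: Existence.** Let $0\le r_0\le B$, and let $\mathcal K=\{a\in L^2(dt\,d\mu):0\le a\le B\}$. For $a\in\mathcal K$, replace $\tau(r)$ by $a$ in (11). By (9), the resulting monotone equation has a unique solution $r^a$. Testing with $r^a$ bounds it in $\mathcal E$, uniformly in $a$.

By the Aubin–Lions lemma, $\{r^a\}$ is relatively compact in $L^2([0,t_*]\times E)$ for every ball $E$. Since $\tau$ is bounded and $\mu$ is finite, $\{\tau(r^a)\}$ is relatively compact in $\mathcal K$. Moreover,

$$\tfrac12\|r_t^a-r_t^{a'}\|_{L^2(\mu)}^2\le\int_0^{t_*}\!\!\int M|a-a'|\,|\nabla(r^a-r^{a'})|\,d\mu\,dt'.$$

The right side tends to zero as $a'\to a$ in $\mathcal K$, by Cauchy–Schwarz and dominated convergence. Schauder's theorem gives a fixed point of $a\mapsto\tau(r^a)$, and hence a solution of (11). By Step 1, it takes values in $[0,B]$, so it solves (6).

Any two bounded solutions solve (11) for large $B$. Thus (12) gives uniqueness and nonexpansiveness. The solution semigroup and (12) extend by density to all nonnegative integrable initial data.

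**Step 3: Divergences.** Let $p\in\mathcal S$ and $c>0$. The function $\min(cp,B\mu)$ has an admissible logarithm, and its ratio to $\mu$ has gradient at most $BM$. It is therefore a stationary bounded solution. Letting $B\to\infty$ shows that the flow fixes $cp$.

By (12), both $\int(q_t-c\pi_k)_+$ and $\int(c\pi_k-q_t)_+$ are nonincreasing. Taylor's formula for convex functions (see Liese and Vajda, 2006) reads

$$f(a)=f'_+(1)(a-1)+\int_{(0,1]}(c-a)_+f''(dc)+\int_{(1,\infty)}(a-c)_+f''(dc).$$

Substituting $a=q_t/\pi_k$ and integrating against $\pi_k$ proves (a).

**Step 4: Convergence.** First let $r_0\le B$. Testing with $r$ and using (9) gives

$$\int_0^\infty\|A(r_t,\nabla r_t)\|_{L^2(\mu)}^2\,dt\le B^2/2.$$

Choose $t_n\to\infty$ along which the integrand tends to zero. By (9), $r_{t_n}$ is bounded in $V$. By Rellich's theorem on balls and the bound $0\le r\le B$, a subsequence converges to some $r_\infty$ strongly in $L^2(\mu)$ and weakly in $V$.

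By (10) and dominated convergence, $A(r_\infty,\nabla r_{t_n})\to0$ in $L^2(\mu)$. The functional $\xi\mapsto\int\operatorname{dist}(\xi,r_\infty C_0)^2d\mu$ is convex and continuous, hence weakly lower semicontinuous. It follows that $\nabla r_\infty\in r_\infty C_0$ almost everywhere.

In particular, $|\nabla\log(r_\infty+\delta)|\le M$ for every $\delta>0$. Since $M$ is locally bounded and $\int r_\infty d\mu=1$, the function $r_\infty$ is positive and has a locally Lipschitz logarithm. Thus $q_\infty=r_\infty\mu\in\mathcal S$. The distance $\|q_t-q_\infty\|_1$ is nonincreasing, so the whole trajectory converges.

For general $q_0$, approximate it in $L^1$ by densities with bounded ratio to $\mu$. Their trajectories approximate $q_t$ uniformly in time, so $q_t$ converges to a point in the $L^1$ closure of $\mathcal S$. That set is closed, by the Arzelà–Ascoli theorem applied to the admissible logarithms. This proves (b).

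Finally, let $q_0$ be Pareto optimal as in the statement. By (a) and lower semicontinuity, $q_\infty$ is at least as good in every objective. If $q_\infty\ne q_0$, strict convexity makes $(q_0+q_\infty)/2$ strictly better in every objective. Hence $q_0=q_\infty\in\mathcal S$. ∎

**Entropy identity.** Let $\mathcal B$ be the set of $q\in\mathcal P$ for which $\log(q/\mu)$ is bounded. By Step 1, the flow preserves $\mathcal B$. Suppose that $q_0,p\in\mathcal B$ and $\log(p/\mu)\in V$. Apply the chain rule with $\eta(a)=a\log a$ on the range of $r$, and test the equation with $\log(p/\mu)$. This shows that $KL(q_t\|p)$ is absolutely continuous and

$$\frac d{dt}KL(q_t\|p)=-\int\Big\langle v[q_t],\nabla\log\frac{q_t}p\Big\rangle q_t\,dx.\tag{13}$$

## Appendix C. Proof of Theorem 3

We begin with two lemmas. For a smooth cost $c(x,y)$, let $Q_c$ be the matrix with entries $-\partial_{x_i}\partial_{y_j}c$. Write $H(q)=\int q\log q$.

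**Lemma 7.** *If the targets are straight, then $c(x,y)=\ell(y,x)$ is a locally uniform limit, as $\epsilon\to0$, of smooth costs $c_\epsilon$ such that $Q_{c_\epsilon}$ is symmetric and $Q_{c_\epsilon}\succeq\epsilon I$.*

*Proof.* Put $\Theta(x,y)=\sigma(x,x-y)$, which is convex in $y$. Both $c$ and $\Theta$ are locally Lipschitz. Fix a point $(x,y)$ where both are differentiable, and let $\xi=\nabla_xc(x,y)$.

For every $z$ and $t>0$, straightness gives

$$\ell(y,x+tz)\le\ell(y,x)+\ell(x,x+tz).$$

Equality holds for $z=x-y$, since the two segments then form a single segment. Letting $t\downarrow0$ gives $\langle\xi,z\rangle\le\sigma(x,z)$, with equality at $z=x-y$. Thus $\xi$ is the gradient of $\sigma(x,\cdot)$ at $x-y$. We have shown that

$$\nabla_xc=-\nabla_y\Theta\quad\text{almost everywhere in }\mathbb R^{2d}.$$

Let $\rho_\epsilon$ be a nonnegative mollifier on $\mathbb R^{2d}$, and set $c_\epsilon=c*\rho_\epsilon+\frac\epsilon2|x-y|^2$. Then

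$$Q_{c_\epsilon}=\nabla_y^2(\Theta*\rho_\epsilon)+\epsilon I.$$

The claim follows because $\Theta*\rho_\epsilon$ is convex in $y$. ∎

**Lemma 8.** *Let $c$ be smooth, with $Q_c$ symmetric and $Q_c\succeq\epsilon I$ for some $\epsilon>0$. Let $q,p\in\mathcal P$ be supported in a closed ball $\Omega$, with $\sqrt q\in H^1(\mathbb R^d)$ and $p$ bounded. Then every $c$-optimal coupling $(X,Y)$ of $q$ and $p$ satisfies*

$$H(q)-H(p)\le\mathbb E\langle\nabla\log q(X),X-Y\rangle.$$

*Proof.* We adapt the Jacobian argument of Cordero-Erausquin (2002) and Cordero-Erausquin et al. (2004). Both entropies are finite; for $q$ this follows from the Sobolev embedding.

By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous $\psi$ on $\Omega$ such that $Y$ almost surely attains the maximum in

$$\varphi(x)=\max_{y\in\Omega}\{\psi(y)-c(x,y)\}$$

at $x=X$. The function $\varphi$ is locally Lipschitz and locally semiconvex on $\mathbb R^d$.

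The map $y\mapsto-\nabla_xc(x,y)$ is smooth and strongly monotone. It therefore has a global inverse $J(x,\cdot)$, and $J$ is jointly smooth. The first-order condition gives $Y=T(X)$, where $T(x)=J(x,\nabla\varphi(x))$.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every point $\varphi$ has a second-order expansion and $\nabla\varphi$ is differentiable relative to its domain. Differentiating $\nabla\varphi(x)=-\nabla_xc(x,T(x))$ there gives

$$\nabla T=Q_c^{-1}\big(\nabla^2\varphi+\nabla_x^2c\big),\tag{14}$$

with the derivatives of $c$ evaluated at $(x,T(x))$.

For $q$-almost every $x$, the function $\varphi+c(\cdot,T(x))$ is minimized at $x$. The bracket in (14) is then positive semidefinite. Since $Q_c$ is symmetric positive definite, $\nabla T$ has real nonnegative eigenvalues. Hence $\log\det\nabla T\le\operatorname{tr}\nabla T-d$.

Up to a null set, $\Omega$ is a countable union of measurable sets on which $T$ is Lipschitz (Federer, 1969, 3.1.8). For a measurable subset $E$ of one of these, the area formula gives

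$$\int_Eq\le\int_{T(E)}p\le\int_Ep(T)\,|\det\nabla T|.$$

Thus $q\le p(T)\det\nabla T$ holds $q$-almost everywhere, and

$$H(q)-H(p)=\int q\log\frac q{p(T)}\le\int q\,(\operatorname{tr}\nabla T-d).$$

Let $\varphi_\delta$ be a mollification of $\varphi$, and put $T_\delta(x)=J(x,\nabla\varphi_\delta(x))$. These maps are smooth and uniformly bounded on $\Omega$, and they satisfy (14) with $\varphi_\delta$ in place of $\varphi$. Semiconvexity therefore bounds $\operatorname{div}T_\delta$ from below on $\Omega$, uniformly in $\delta$. Wherever $\varphi$ has a second-order expansion, $T_\delta\to T$ and $\operatorname{div}T_\delta\to\operatorname{tr}\nabla T$.

Since $q\in W^{1,1}(\mathbb R^d)$ has compact support, Fatou's lemma and integration by parts give

$$\int q\,(\operatorname{tr}\nabla T-d)\le\liminf_{\delta\to0}\int q\operatorname{div}(T_\delta-x)=\int\langle\nabla q,x-T\rangle.$$

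This proves the lemma. ∎

*Proof of Theorem 3.* For nonnegative integrable $q,p$ with positive masses $m_q,m_p$, set

$$\Psi(q,p)=\int\Big(q\log\frac qp-q+p\Big).$$

The integrand is nonnegative, and separating the masses gives

$$\Psi(q,p)\ge m_q\,KL\big(q/m_q\,\|\,p/m_p\big).\tag{15}$$

**Step 1: Compact support.** Let $\mathcal I(q)<\infty$, with $q$ supported in a closed ball $\Omega$. By the Arzelà–Ascoli theorem, some $u$ maximizes $\int uq-\log\int_\Omega e^u$ over the admissible functions on $\Omega$. Normalize it so that $p=e^u\mathbf 1_\Omega$ is a probability density. The admissible functions form a convex set, so

$$\int u'(q-p)\le\int u(q-p)\quad\text{for every admissible }u'.$$

Suppose that continuous functions $\alpha,\beta$ satisfy $\alpha(x)-\beta(y)\le\ell(y,x)$ on $\Omega^2$. By straightness, $\ell$ obeys the triangle inequality. Hence $u'(x)=\min_{y\in\Omega}\{\beta(y)+\ell(y,x)\}$ is admissible, and $\alpha\le u'\le\beta$. Kantorovich duality now gives

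$$\min_{X\sim q,\,Y\sim p}\mathbb E\,\ell(Y,X)\le\int u(q-p).$$

Let $(X,Y)$ be optimal for the cost $c_\epsilon$ of Lemma 7, and put $Z=X-Y$. Then $\mathbb E\,\ell(Y,X)\le\int u(q-p)+o(1)$ as $\epsilon\to0$. By Lemma 8,

$$KL(q\|p)=H(q)-H(p)-\int u(q-p)\le\mathbb E\big[\langle\nabla\log q(X),Z\rangle-\ell(Y,X)\big]+o(1).$$

The definition of $v[q]$ gives

$$\langle\nabla\log q(X),Z\rangle\le\sigma(X,Z)+|v[q](X)|\,|Z|.$$

Assumption 2 gives $\langle s_k(X-tZ),Z\rangle\ge\langle s_k(X),Z\rangle+\lambda t|Z|^2$ for every $k$. Therefore

$$\ell(Y,X)=\int_0^1\sigma(X-tZ,Z)\,dt\ge\sigma(X,Z)+\frac\lambda2|Z|^2.$$

Combining the last three displays,

$$KL(q\|p)\le\mathbb E\Big[|v[q](X)|\,|Z|-\frac\lambda2|Z|^2\Big]+o(1)\le\frac{\mathcal I(q)}{2\lambda}+o(1).$$

We let $\epsilon\to0$.

**Step 2: General densities.** Let $\mathcal I(q)<\infty$. Take smooth cutoffs $0\le\chi_n\le1$, equal to $1$ for $|x|\le n$ and to $0$ for $|x|\ge2n$, with $|\nabla\chi_n|\le2/n$. Put $q_n=\chi_n^2q/Z_n$, where $Z_n\to1$ normalizes the mass. The distance to $C(x)$ is $1$-Lipschitz, so

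$$\sqrt{\mathcal I(q_n)}\le Z_n^{-1/2}\big(\sqrt{\mathcal I(q)}+4/n\big).$$

Step 1 gives densities $p_n$ on $\{|x|\le2n\}$ with admissible logarithms and $KL(q_n\|p_n)\le\mathcal I(q_n)/(2\lambda)$.

These divergences are bounded. Hence the $p_n$-mass of a fixed ball of positive $q$-mass stays bounded away from zero. Along a subsequence, $\log p_n$ therefore converges locally uniformly to an admissible function $\log p$, with $0<m_p\le1$. By (15) and Fatou's lemma,

$$\mathcal U(q)\le KL(q\|p/m_p)\le\Psi(q,p)\le\liminf_nKL(q_n\|p_n)\le\frac{\mathcal I(q)}{2\lambda}.$$

This proves (7). Optimality was shown in Section 5.

**Step 3: The rate.** For $q\in\mathcal P$, let $[q]_n=\min(\max(q,\mu/n),n\mu)$, and let $q^{(n)}$ be its normalization. If $p\in\mathcal S$, then $p^{(n)}\in\mathcal S\cap\mathcal B$.

Clamping two numbers to the same interval either makes them equal or moves them toward each other. Thus $\Psi([q]_n,[p]_n)\le KL(q\|p)$. Together with (15), this has two consequences:

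* For $q\in\mathcal B$, the infimum defining $\mathcal U(q)$ may be restricted to $\mathcal S\cap\mathcal B$.
* For every $q\in\mathcal P$, we have $\limsup_n\mathcal U(q^{(n)})\le\mathcal U(q)$.

Let $q_0\in\mathcal B$. Apply (13) and (5) with $p\in\mathcal S\cap\mathcal B$, and take the infimum over $p$. For $s<t$, this gives

$$\mathcal U(q_t)+\int_s^t\mathcal I(q_{t'})\,dt'\le\mathcal U(q_s).$$

In particular, $\mathcal U(q_t)$ is nonincreasing, and (7) yields $(1+2\lambda(t-s))\,\mathcal U(q_t)\le\mathcal U(q_s)$. Iterating over finer partitions gives $\mathcal U(q_t)\le e^{-2\lambda t}\mathcal U(q_0)$.

For each $p\in\mathcal S$, nonexpansiveness gives $\|q_\infty-p\|_1\le\|q_t-p\|_1$. By Pinsker's inequality,

$$\|q_t-q_\infty\|_1\le2\|q_t-p\|_1\le\sqrt{8\,KL(q_t\|p)}.$$

Taking the infimum over $p$ proves (8) on $\mathcal B$. For general $q_0$, apply it to $q_0^{(n)}$ and pass to the limit using nonexpansiveness. ∎

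## Appendix D. Proof of Theorem 4

The idea is to concentrate the targets near a segment that has a shortcut, so that the shortcut passes through a region of exponentially small mass.

In this proof, $L$, $\ell$, $\omega$, $C$ and admissibility refer to the original targets. The objects $\mu$, $\mathcal S$, $v$, $\mathcal I$ and the flow refer to the $\pi_k^\Lambda$. All constants are independent of $\Lambda$.

**Step 1: A thin tube excludes the shortcut.** Choose $a,b$ and a path $\gamma$ from $a$ to $b$ with $L(\gamma)<\ell(a,b)$. By (4), $a\ne b$. Let $O_\delta$ be the open $\delta$-neighborhood of the segment $[a,b]$.

For $x\in O_\delta$, let $u(x)$ be the infimum of the costs of paths from $a$ to $x$ inside $O_\delta$. By (4), $u$ is finite and $u(a)=0$. Since $O_\delta$ is convex, $u$ is admissible on it.

We claim that $u(b)>L(\gamma)$ for small $\delta$. By convergence of Riemann sums, the segment has a partition $a=x_0,\dots,x_n=b$ with

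$$\sum_i\omega(x_i,x_{i+1})>L(\gamma).$$

Consider any path from $a$ to $b$ in $O_\delta$. For $0<i<n$, let $y_i$ be the first point where it meets the hyperplane through $x_i$ orthogonal to $b-a$. Put $y_0=a$ and $y_n=b$. These points are visited in order, and $|y_i-x_i|<\delta$. By (4), the path costs at least $\sum_i\omega(y_i,y_{i+1})$. Continuity of $\omega$ proves the claim, and we fix such a $\delta$.

**Step 2: The targets and the initial density.** Let $G$ be the mollification, at radius $\delta/4$, of $\frac12\operatorname{dist}(\cdot,O_{\delta/2})^2$. Then

$$0\preceq\nabla^2G\preceq I,\qquad G=0\text{ on }O_{\delta/4},\qquad G\ge\delta^2/32\text{ outside }O_\delta.$$

The normalizing constants $Z_k=\int\pi_ke^{-\Lambda G}$ lie between $\int_{O_{\delta/4}}\pi_k$ and $1$. In particular, the new targets satisfy Assumption 1. Their mixture is $\mu=e^{-\Lambda G}\nu$, where $\nu=K^{-1}\sum_k\pi_k/Z_k$.

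The function $\phi=u-\log\nu$ is bounded and Lipschitz on $O_\delta$, uniformly in $\Lambda$. Extend it to $\mathbb R^d$ with the same bounds, and let $q_0=e^\phi\mu/Z_0$ be normalized. For some constant $B_0$, both $Z_0$ and $q_0/\mu$ lie in $[1/B_0,B_0]$.

On $O_\delta$, we have $q_0=e^{u-\Lambda G}/Z_0$, so $v[q_0]=0$ there by Lemma 6. Elsewhere, $|v[q_0]|\le|\nabla\phi|$ because $\mu\in\mathcal S$. Hence

$$\mathcal I(q_0)\le\|\nabla\phi\|_\infty^2\,B_0\,e^{-\Lambda\delta^2/32}\int\nu\le B_1e^{-\Lambda\delta^2/32}.\tag{16}$$

**Step 3: The initial density is far from $\mathcal S$.** Choose $\theta$ with $L(\gamma)<\log\theta<u(b)$. By continuity, there is $\epsilon\in(0,\delta/4)$ such that

$$L(\gamma+z)\le\log\theta,\qquad e^{u(b+z)}>\theta e^{u(a+z)}\qquad\text{for all }|z|\le\epsilon.$$

If $p\in\mathcal S$, then $\log p+\Lambda G$ is admissible on $\mathbb R^d$. Since $G$ vanishes at $a+z$ and $b+z$, Lemma 6 gives $p(b+z)\le\theta p(a+z)$. Therefore

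$$
\begin{aligned}
(1+\theta)\|q_0-p\|_1&\ge\int_{|z|\le\epsilon}\big[(q_0-p)(b+z)-\theta(q_0-p)(a+z)\big]dz\\
&\ge\frac1{B_0}\int_{|z|\le\epsilon}\big[e^{u(b+z)}-\theta e^{u(a+z)}\big]dz.
\end{aligned}
$$

Thus $\|q_0-p\|_1\ge2\kappa_0$ for a constant $\kappa_0>0$ and every $p\in\mathcal S$.

**Step 4: The flow moves slowly.** Apply (13) with $p=q_0$. The vector $\nabla\log q_0-v[q_0]$ lies in the convex hull of the new scores, so (5) gives

$$\frac d{dt}KL(q_t\|q_0)\le\int\big(|v[q_t]|\,|v[q_0]|-|v[q_t]|^2\big)q_t\le\frac14\int|v[q_0]|^2q_t.$$

By comparison, $q_t\le B_0\mu\le B_0^2q_0$. Pinsker's inequality and (16) now give

$$\|q_t-q_0\|_1^2\le\tfrac12B_0^2B_1\,t\,e^{-\Lambda\delta^2/32}.$$

Take $\kappa=\min\{\kappa_0,\ \delta^2/32,\ 2\kappa_0^2/(B_0^2B_1)\}$ and $B=\max\{B_0,B_1\}$. For $t\le\kappa e^{\kappa\Lambda}$, we have $\|q_t-q_0\|_1\le\kappa_0$. Step 3 and (16) complete the proof. ∎

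## Appendix E. Proof of Theorem 5

**Sufficiency.** In case (ii), $\ell=\omega$, so straightness follows from (4).

In case (i), write $\log(\pi_k/\pi_1)=\phi_k(\langle\theta,\cdot\rangle)$. For a path $\gamma$ from $x$ to $y$, put $\zeta=\langle\theta,\gamma\rangle$. Then

$$L(\gamma)=\log\frac{\pi_1(y)}{\pi_1(x)}+\int_0^1\max_k\big(\phi_k'(\zeta)\dot\zeta\big)\,dt.$$

Suppose that $\zeta(1)\ge\zeta(0)$. The integrand is at least $(\max_k\phi_k'(\zeta))\dot\zeta$, whose integral depends only on the endpoints, and the segment attains equality. If $\zeta(1)<\zeta(0)$, the same argument applies with $\min_k\phi_k'$.

**Necessity.** Let $N$ be the nonempty open set where the scores are affinely independent. Fix $k\ne l$ and $x\in N$, and put $h=\log(\pi_k/\pi_l)$. Consider the vectors $z\perp\nabla h(x)$ satisfying

$$\langle s_k(x)-s_j(x),z\rangle>0\quad\text{for all }j\notin\{k,l\}.$$

By affine independence, they form a nonempty relatively open subset of $\nabla h(x)^\perp$.

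For such a $z$, take a smooth curve $\gamma$ in the level set of $h$, with $\gamma(0)=x$ and $\dot\gamma(0)=z$. For small $t>0$, both $k$ and $l$ attain the maximum defining $\sigma$ along $\gamma|_{[0,t]}$. With $y=\gamma(t)$, this arc has cost

$$\log\frac{\pi_k(y)}{\pi_k(x)}=\log\frac{\pi_l(y)}{\pi_l(x)}.$$

By straightness, the segment $[x,y]$ costs no more. This forces both $k$ and $l$ to attain the maximum along the whole segment, so $h$ is constant on it. Hence $\langle\nabla^2h(x)(y-x),y-x\rangle=0$. Dividing by $t^2$ and letting $t\to0$ gives $\langle\nabla^2h(x)z,z\rangle=0$.

A quadratic form that vanishes on a relatively open subset of $\nabla h(x)^\perp$ vanishes on that whole subspace. The level sets of $h$ in $N$ therefore have zero second fundamental form and are locally hyperplanes. By analyticity, $h$ is constant on the entire hyperplane $x+\nabla h(x)^\perp$ for each $x\in N$.

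Hyperplanes carrying different values of $h$ are disjoint, hence parallel. Since $h$ is nonconstant on $N$, all of these hyperplanes are parallel. Thus $\nabla h$ is parallel to a fixed unit vector $\theta_{kl}$ on $N$, and everywhere by analyticity. We conclude that

$$\log(\pi_k/\pi_l)=\phi_{kl}(\langle\theta_{kl},\cdot\rangle),$$

which is (i) when $K=2$.

If $K\ge3$, take distinct $j,k,l$. Affine independence makes $\theta_{jk},\theta_{kl},\theta_{lj}$ pairwise nonparallel, so their three rank-one matrices are linearly independent. The three log-ratios sum to zero. Taking Hessians gives

$$\phi_{jk}''\,\theta_{jk}\theta_{jk}^\top+\phi_{kl}''\,\theta_{kl}\theta_{kl}^\top+\phi_{lj}''\,\theta_{lj}\theta_{lj}^\top=0.$$

All three second derivatives therefore vanish everywhere, which proves (ii). ∎
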